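# GLOBALLY CONVERGENT INTERPOLATION METHODS FOR COMPLEX SECULAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $\omega=\varphi(\omega)$, where $\varphi$ is a holomorphic self-map of the upper half-plane other than the identity. The required solution is the Denjoy–Wolff point of $\varphi$, which may lie on the boundary. For every $m\ge2$ we give a rational interpolation method that converges to this point from every starting point in the half-plane, with order at least $m$ if the point is interior. A variant of the second-order method multiplies a natural measure of the error by at most $1/\sqrt2$ at every step. No method using only the value and the derivative at the current point can guarantee a smaller factor. For the complex secular equations of random matrix theory, we obtain a geometric error bound that depends only on the total weight of the poles and holds uniformly in the spectral parameter, real values included.

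## 1. Introduction

Secular equations arise when the spectrum of a matrix is to be found from that of a simpler one. The best known is the real equation

$$
f(\lambda)=1+\sum_{j=1}^n\frac{\zeta_j^2}{d_j-\lambda}=0, \tag{1}
$$

which is solved by repeated rational interpolation ([5, 13]). Melman [15] showed that the principal methods of this kind improve on Newton's method for an equivalent convex or concave problem. This explains why they converge from any point of a known interval. We seek guarantees of the same kind for the complex secular equation

$$
v(\omega)=z-\omega+\sum_{j=1}^n\frac{\zeta_j^2}{d_j-\omega}=0,\qquad \operatorname{Im}z\ge0, \tag{2}
$$

where the $d_j$ and $\zeta_j\neq 0$ are real. The equations of Pastur [17] and of Marchenko and Pastur [14], which determine the limiting spectra of deformed Wigner matrices and of sample covariance matrices, can be put in this form. Only one root is wanted: the root in the upper half-plane $\mathbb H$ if $\operatorname{Im}z>0$, and its limit if $z$ is real. Real $z$ is the case that gives the density of eigenvalues.

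Equation (2) is an instance of

$$
v(\omega)=\varphi(\omega)-\omega=0, \tag{3}
$$

where $\varphi:\mathbb H\to\mathbb H$ is holomorphic and is not the identity. So is the subordination equation for free additive convolution ([2]). For $\tau\in\mathbb H\cup\mathbb R$ define

$$
E_\tau(\omega)=\frac{|\omega-\tau|^2}{\operatorname{Im}\omega},\qquad Q_\tau(\omega)=(\omega-\tau)(\omega-\bar\tau),
$$

and let $E_\infty(\omega)=1/\operatorname{Im}\omega$ and $Q_\infty=1$. By the lemmas of Schwarz–Pick and Wolff (see, e.g., [19]), there is exactly one $\tau\in\mathbb H\cup\mathbb R\cup\{\infty\}$ such that

$$
E_\tau(\varphi(\omega))\le E_\tau(\omega)\quad\text{for all }\omega\in\mathbb H. \tag{4}
$$

This is the Denjoy–Wolff point of $\varphi$. It is the fixed point in $\mathbb H$ if there is one, and for (2) it is the wanted root (see §4).

The usual method for (3) is fixed point iteration ([2, 10]). Its known error bounds deteriorate as $z$ approaches the real axis ([11]), and for real $z$ it need not converge, as $\varphi(\omega)=-1/\omega$ shows. Newton's method is attracted by the unwanted roots as well. It can be made reliable by continuation: for a related equation with $\operatorname{Im}z>0$, Chhaibi, Daouda and Kahn [6] prove that a chain of Kantorovich basins leads to the right root, though their theorem does not bound the number of steps. Other methods locate the support of the spectrum and then integrate a differential equation ([7]), or parametrize the density by means of real equations ([4, 12]). We have not found in the literature a superlinear iteration for (2) or (3) that converges to $\tau$ from every starting point.

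Our methods interpolate $v$ both at the current iterate and at its mirror image in the real axis, which requires no additional evaluations. We prove the following.

* For every $m\geq2$, interpolation by a rational function of type $(m,m-2)$ gives an iteration that converges to $\tau$ from every point of $\mathbb H$, without damping or continuation. Its order is at least $m$ if $\tau\in\mathbb H$ (Theorem 3.1).
* A small change in the case $m=2$ gives iterates with $E_\tau(a_{k+1})\le E_\tau(a_k)/\sqrt2$, wherever $\tau$ lies (Theorem 3.2). For (2), with $\sigma^2=\sum\zeta_j^2$ and $a_0=z+i\sigma$, this yields
$$|a_k-\tau|\le10\,\sigma\,2^{-k/2}$$
for all poles, all weights and all $z$ with $\operatorname{Im}z\geq0$ (Theorem 4.1).
* Hybrid methods keep the factor $1/\sqrt2$ and converge superlinearly for every equation (2), even at multiple roots (Theorem 3.3).
* The factor $1/\sqrt2$ is the best possible for methods that use only $v$ and $v'$ at the current point. Moreover, no deterministic method based on values of $v$ and of a fixed number of its derivatives has a uniform error bound that decays faster than geometrically (Theorem 3.4).

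The tools are classical: the Berkson–Porta factorization [3], the representation of vector fields in [1], and Schur's algorithm [18]. The plan of passing to an equivalent problem on which interpolation becomes simple is taken from [15]. We assume exact arithmetic and treat only equations in one unknown.

The equivalent problem is derived in §2, the methods are analyzed in §3, and §4 returns to equation (2).

## 2. Preliminary results

A *Pick function* is a holomorphic function on $\mathbb H$ with nonnegative imaginary part. If it takes a real value in $\mathbb H$, it is constant. We call $v$ *admissible with root* $\tau$ if $v=Q_\tau p$ for a Pick function $p\not\equiv0$. This is the factorization of [3]. Such a $v$ can vanish in $\mathbb H$ only at $\tau$.

**Lemma 2.1.** *The root of an admissible function is unique. The function $v$ in (3) is admissible, and its root is the Denjoy–Wolff point of $\varphi$.*

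*Proof.* Suppose that $Q_\tau p=Q_{\tau'}\hat p$ with $\tau\ne\tau'$. The quadratic $Q_\tau+Q_{\tau'}$ is positive on $\mathbb R$, so it has a zero in $\mathbb H$. There $p=-\hat p$, so both values are real and both functions are constant. This is impossible, because $Q_\tau/Q_{\tau'}$ is not constant.

The function $E_\tau$ is convex on $\mathbb H$, and its derivative at $\omega$ in the direction $h$ is $-\operatorname{Im}\big(h\overline{Q_\tau(\omega)}\big)/(\operatorname{Im}\omega)^2$. By (4), this is nonpositive for $h=\varphi(\omega)-\omega$. Hence $\operatorname{Im}(v/Q_\tau)\ge0$. If $\tau\in\mathbb H$, the singularity of $v/Q_\tau$ there is removable. $\square$

*Remark.* Equation (1) fits into the same framework. For its root in $(d_j,d_{j+1})$, put $\xi=(\lambda-d_j)/(d_{j+1}-\lambda)$, $\omega=i\xi$ and $v=-\omega f$. If the root corresponds to $\xi^*$, then $f/(\xi-\xi^*)$ is a sum of terms $1/(b+b'\xi)$ with $b,b'\geq0$. Each function $(b+b'\xi)(\xi+\xi^*)/\xi$ has positive real part for $\operatorname{Re}\xi>0$, so $v$ is admissible with root $i\xi^*$.

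*Notation.* In the rest of §2 and in §3, $v$ is admissible with root $\tau$, and $E=E_\tau$. The current iterate is $a\in\mathbb H\setminus\{\tau\}$, and $y=\operatorname{Im}a$. We map $\mathbb H$ onto the unit disc $\mathbb D$ by

$$
u=\theta\,\frac{\omega-a}{\omega-\bar a},\qquad \theta=\frac{i|v(a)|}{v(a)},
$$

and denote the image of $\tau$ by $t$, so that $0<|t|\le1$. Direct calculation gives

$$
\frac{E(\omega)}{E(a)}=\rho(u):=\frac{|u-t|^2}{|t|^2(1-|u|^2)}. \tag{5}
$$

With $J(u)=1/u-u$ and $\kappa=|v(a)|/(4y^2)$, we define $q$ by

$$
v(\omega)=i\kappa\,Q_a(\omega)\big(q(u)-J(u)\big). \tag{6}
$$

The choice of $\theta$ and $\kappa$ makes $q$ holomorphic in $\mathbb D$. We put

$$
A=q(0)=2\bar\theta\left(1-\frac{iy\,v'(a)}{v(a)}\right),\qquad x=\operatorname{Re}A. \tag{7}
$$

Note that $iQ_a(\omega)J(u)$ is a real polynomial in $\omega$ of degree at most two, and that $\operatorname{Re}J(u)=(1-|u|^2)|u|^{-2}\operatorname{Re}u$. Our equivalent problem is $q(u)=J(u)$.

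**Lemma 2.2.** *We have $\operatorname{Re}q\ge0$ in $\mathbb D$ and $\operatorname{Re}t\ge0$. Moreover, $u=t$ satisfies*

$$
|J(u)-A|^2\le4x\operatorname{Re}u,\qquad |A-1/u-\bar u|\le2. \tag{8}
$$

*For any $u\neq0$, the first of these inequalities implies the second.*

*Proof.* As a function of $u$, the quotient $Q_\tau/Q_a$ is a positive multiple of $(u-t)(1-\bar tu)/u$, since both have the same zeros and poles and are nonnegative on the unit circle. Therefore

$$
V(u):=u\big(J(u)-q(u)\big)=(t-u)(1-\bar tu)P(u), \tag{9}
$$

where $P$ is a positive multiple of $-ip$. Thus $\operatorname{Re}P\ge0$, and $V(0)=1$ gives $P(0)=1/t$. In particular, $\operatorname{Re}t\geq0$.

If $P$ is holomorphic on the closed disc, then $\operatorname{Re}q=|u-t|^2\operatorname{Re}P\ge0$ on the circle, and so $\operatorname{Re}q\geq0$ in $\mathbb D$. In general, replace $P(u)$ by $P(ru)$ and let $r\uparrow1$.

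Differentiating (9) gives $A=1/t+\bar t-tP'(0)$. Carathéodory's inequality $|P'(0)|\le2\operatorname{Re}P(0)$ then yields $|A-1/t-\bar t|\le2\operatorname{Re}t/|t|$. The remaining assertions follow from the identity

$$
|A-1/u-\bar u|^2=|J(u)-A|^2-4x\operatorname{Re}u+4(\operatorname{Re}u)^2/|u|^2. \qquad\square
$$

We now define the interpolants. Extend $v$ to the lower half-plane by $v(\bar\omega)=\overline{v(\omega)}$. For $m\ge2$, choose polynomials $N$ and $D\not\equiv0$ with $\deg N\le m$ and $\deg D\le m-2$ such that

$$
Dv-N\ \text{ vanishes to order at least } m \text{ at } a \text{ and at least } m-1 \text{ at }\bar a. \tag{10}
$$

These are $2m-1$ homogeneous linear equations in $2m$ unknowns, and they involve only $v(a),\dots,v^{(m-1)}(a)$. The rational function $R_m=N/D$ is unique, since for two solutions the polynomial $N_1D_2-N_2D_1$ has more zeros than its degree allows.

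We call $v$ *exceptional* (for the given $m$) if it is itself a quotient of real polynomials with these degree bounds. In that case $R_m=v$.

**Lemma 2.3.** *Suppose that $v$ is not exceptional. Then $x>0$, and the following hold.*

(i) *$R_m=i\kappa Q_a(\tilde q-J)$, where $\tilde q$ is holomorphic with positive real part in $\mathbb D$ and $\tilde q-q=O(u^{m-1})$.*

(ii) *$R_m$ has exactly one zero $a^+$ in $\mathbb H$. It depends continuously on $a$, and $E(a^+)<E(a)$.*

(iii) *The image $w\in\mathbb D$ of $a^+$ satisfies*

$$
|w-t|\le\frac{4|w||t|}{1-|w||t|}. \tag{11}
$$

*Proof.* We apply the steps of Schur's algorithm for $q$ to both sides of the equation $q=J$. Let

$$
S_0h=\frac{h-A}{u(h+\bar A)},\qquad S_jh=\frac{h-\gamma_j}{u(1-\bar\gamma_jh)}\quad(1\le j\le m-2),
$$

where $f_1=S_0q$, $\gamma_j=f_j(0)$ and $f_{j+1}=S_jf_j$. Similarly, let $g_1=S_0J$ and $g_{j+1}=S_jg_j$. By Schwarz's lemma, $|f_j|\le1$ in $\mathbb D$.

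If $x=0$, or if $|\gamma_j|=1$ for some $j\le m-2$, then $q$ is rational of degree at most $m-2$ and imaginary on the circle. By (6), $v$ would then be exceptional. Hence $x>0$ and all $|\gamma_j|<1$.

(i) Define $\tilde q$ by running the recursion backwards with $0$ in place of $f_{m-1}$. Then $\operatorname{Re}\tilde q>0$ and $\tilde q-q=O(u^{m-1})$. The backward steps send a fraction $F/G$ to

$$
\frac{\gamma_jG+uF}{G+\bar\gamma_juF}\qquad\text{and, at the last step, to}\qquad\frac{AG+\bar AuF}{G-uF}.
$$

On the circle, a step of the first kind multiplies $|G|^2-|F|^2$ by $1-|\gamma_j|^2$. Starting from $0/1$, we therefore obtain $\tilde q=N_0/D_0$, where both degrees are at most $m-2$, $D_0(0)=1$, and $\operatorname{Re}(N_0\overline{D_0})$ equals a constant $C$ on the circle.

Put $D=(\omega-\bar a)^{m-2}D_0(u)$ and $N=i\kappa Q_a(\tilde q-J)D$. These are polynomials in $\omega$ with the required degree bounds, $D(a)\neq0$, and $Dv-N$ vanishes to order at least $m$ at $a$. For real $\omega$ we have $\operatorname{Im}(N\bar D)=\kappa C|\omega-a|^{2m-2}$. If $^\sharp$ denotes conjugation of coefficients, this means that $ND^\sharp-N^\sharp D=2i\kappa CQ_a^{m-1}$. Consequently,

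$$
D^\sharp(Dv-N)=D(D^\sharp v-N^\sharp)-2i\kappa CQ_a^{m-1}.
$$

The right-hand side vanishes to order at least $m-1$ at $\bar a$, and $D^\sharp(\bar a)\ne0$. This proves (10), and with it (i).

(ii) We claim that each $g_j$ is unimodular on the circle with winding number $-j$, has a pole at $0$, and has exactly one zero in $\mathbb D$. For $g_1$ this holds because $J$ is imaginary on the circle and each of the equations $J=A$ and $J=-\bar A$ has exactly one solution in $\mathbb D$. If it holds for $g_j$, then $g_j-\gamma_j$ has the same poles and winding number as $g_j$. It therefore has exactly one zero in $\mathbb D$, which is not $0$, and the claim follows for $g_{j+1}$.

Let $w$ be the zero of $g_{m-1}$. For $u\ne0$ the steps $S_j$ are invertible, so $w$ is the only solution of $\tilde q=J$ in $\mathbb D$. This gives the unique zero $a^+$. With $b_\beta(u)=(u-\beta)/(1-\bar\beta u)$, the claim shows that

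$$
|g_{m-1}|=\frac{|b_w|}{|b_{\beta_1}\cdots b_{\beta_m}|},\qquad \beta_1=0,\quad\beta_2,\dots,\beta_m\in\mathbb D.
$$

The point $w$ and the unordered points $\beta_l$ depend continuously on $A$ and the $\gamma_j$, and therefore on $a$.

Suppose first that $|t|<1$. Then $q(t)=J(t)$, so $|g_{m-1}(t)|=|f_{m-1}(t)|\le1$. Since

$$
\frac1{|b_\beta(t)|^{2}}=1+\frac{1-|t|^2}{|t|^2\rho(\beta)},
$$

we obtain $1/\rho(w)\ge\sum_l1/\rho(\beta_l)$, with infinite values allowed. As $\rho(0)=1$, it follows that

$$
\rho(w)\le\Big(1+\frac{|t|^2}4\sum_{l=2}^m(1-|\beta_l|^2)\Big)^{-1}<1. \tag{12}
$$

If $|t|=1$, replace $t$ and $P$ in (9) by $rt$ and $P/r$, apply (12), and let $r\uparrow1$. The parameters $A$ and $\gamma_j$ converge, so (12) holds in this case too. By (5), $E(a^+)<E(a)$.

(iii) The Schwarz–Pick inequality for $\tilde q$ states that

$$
|\tilde q(w)-A|^2\le4x\operatorname{Re}\tilde q(w)\,\frac{|w|^2}{1-|w|^2}.
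$$

Since $\tilde q(w)=J(w)$, the point $w$ satisfies (8). So does $t$, and hence $|1/w-1/t|\le4+|w-t|$. This is (11). $\square$

We call $\tau$ a *regular real root* if it is real and $v$ extends holomorphically to a neighborhood of $\tau$, with real values on the real axis. In that case $p$ has at most a simple pole or a simple zero at $\tau$, so $\tau$ is a zero of $v$ of multiplicity $\nu\in\{1,2,3\}$. For equation (2), a real $\tau$ is always regular, because the poles of the rational Pick function $p$ are simple.

**Lemma 2.4.** *If $\tau$ is a regular real root and $v$ is not exceptional, then there is a constant $C$ such that, for all $a\in\mathbb H$ and $\omega$ sufficiently close to $\tau$,*

$$
|v(\omega)-R_m(\omega)|\le C\big(|a-\tau|+|\omega-\tau|\big)^{2m-1}.
$$

*Proof.* Normalize the coefficient vector of $D$ to have length one. By (10), $N$ is the Hermite interpolation polynomial of $Dv$ at the $2m-1$ nodes, so $|Dv-N|$ satisfies a bound of the stated form. It remains to show that no limit $D_*$ of $D$, as $a\to\tau$, vanishes at $\tau$. This is clear for $m=2$.

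Let $m\geq3$ and write $v=\sum v_j(\omega-\tau)^j$. The Taylor coefficients of $D_*v$ of orders $m+1,\dots,2m-2$ vanish. If $D_*(\tau)=0$, these equations show that the Hankel matrix $(v_{3+j+l})_{j,l=0}^{m-3}$ is singular.

Let $\mu$ be the measure and $\beta\ge0$ the coefficient of $\omega$ in the Nevanlinna representation of $p$ ([8]). Then

$$
v_{3+j}=\beta\,\delta_{j0}+\int_{s\ne\tau}\frac{d\mu(s)}{(s-\tau)^{j+2}}\qquad(j\geq0).
$$

These are the moments of a positive measure in the variable $1/(s-\tau)$. If the Hankel matrix is singular, this measure is supported on at most $m-3$ points. Then $p$ is a real rational function with at most $m-3$ poles other than $\tau$, counting a possible pole at infinity. This makes $v$ exceptional, a contradiction. $\square$

## 3. The general equation

We first describe each method and then prove its convergence. A method stops if it reaches $\tau$. If $v$ is exceptional, the first interpolation recovers $v$ exactly, and we regard the method as terminating with $\tau$. All statements about iterates refer to those computed before termination. By Lemma 2.1, the results apply to every equation (3).

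When $\tau\in\mathbb H$, we write $e(a)=|a-\tau|/|a-\bar\tau|=|t|$. Then

$$
\frac{E(a)}{4\operatorname{Im}\tau}=\frac{e(a)^2}{1-e(a)^2}. \tag{13}
$$

### 3.1. The reflected interpolation methods

In the "RI$_m$ method", $a_{k+1}$ is the zero in $\mathbb H$ of the interpolant $R_m$ formed at $a=a_k$. For $m=2$ the interpolant is the parabola

$$
R_2(\omega)=v(a)+v'(a)(\omega-a)+c(\omega-a)^2,\qquad c=\frac{v'(a)-\operatorname{Im}v(a)/y}{2iy}.
$$

This is the parabola of Muller's method [16] for the nodes $a,a,\bar a$.

**Theorem 3.1.** *For every admissible $v$, every $m\ge2$ and every $a_0\in\mathbb H$, the RI$_m$ method converges to $\tau$ on the Riemann sphere, and $E(a_k)$ decreases strictly. Furthermore:*

(i) *If $\tau\in\mathbb H$ and $e(a_k)\le1/20$, then $e(a_{k+1})\le8\,e(a_k)^m$.*

(ii) *If $\tau$ is a regular real root of multiplicity $\nu<2m-1$, the order of convergence is at least $(2m-1)/\nu$.*

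*Proof.* By Lemma 2.3, $E(a_k)$ decreases strictly to a limit. If the iterates had an accumulation point $a\in\mathbb H\setminus\{\tau\}$, continuity would give $E(a^+)=E(a)$, contrary to that lemma. The iterates stay in $\{E\le E(a_0)\}$, whose closure on the sphere lies in $\mathbb H\cup\{\tau\}$. Hence $a_k\to\tau$.

(i) Let $e=|t|\le1/20$. From (11), $|w|\le4e/3$, and from (8), $x\le|A|\le1.11/e$. The nonconstant Taylor coefficients of $q$ and $\tilde q$ are at most $2x$ in modulus. Therefore

$$
|\tilde q(t)-q(t)|\le\frac{4xe^{m-1}}{1-e}\le4.7e^{m-2},\qquad
|\tilde q(w)-\tilde q(t)|\le\frac{2x|w-t|}{(1-|w|)(1-e)}\le\frac{0.13|w-t|}{e^2}.
$$

On the other hand,

$$
|\tilde q(w)-q(t)|=|J(w)-J(t)|=\frac{|w-t||1+wt|}{|w|e}\ge\frac{0.74|w-t|}{e^2}.
$$

Thus $0.61|w-t|\le4.7e^m$, and $e(a^+)=|w-t|/|1-\bar wt|\le8e^m$.

(ii) Let $\epsilon_k=|a_k-\tau|$, which tends to zero. Lemma 2.4 with $\omega=a_{k+1}$ gives

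$$
\epsilon_{k+1}^{\nu}\le C'(\epsilon_k+\epsilon_{k+1})^{2m-1}.
$$

As $\nu<2m-1$, this forces $\epsilon_{k+1}\le\epsilon_k$ for large $k$. It then gives $\epsilon_{k+1}=O(\epsilon_k^{(2m-1)/\nu})$. $\square$

### 3.2. An optimal second-order method

Theorem 3.1 does not say how much is gained in a step taken far from the root. A uniform gain is obtained by multiplying the imaginary part of the leading coefficient of $R_2$ by $\sqrt2$, while keeping the values at $a$ and $\bar a$.

The resulting "ORI method" (optimal reflected interpolation) is as follows. If

$$
|v(a)-iy\,v'(a)|\ge2|v(a)|, \tag{14}
$$

the next iterate is the zero of $R_2$ in $\mathbb H$. Otherwise it is the zero in $\mathbb H$ of

$$
R_2(\omega)+i(\sqrt2-1)(\operatorname{Im}c)(\omega-a)(\omega-\bar a). \tag{15}
$$

Each step requires $v(a)$, $v'(a)$ and the solution of one quadratic equation.

**Theorem 3.2.** *For every admissible $v$ and every $a_0\in\mathbb H$, the ORI method is well defined and*

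$$
E(a_{k+1})\le E(a_k)/\sqrt2. \tag{16}
$$

*If $\tau\ne\infty$, then also*

$$
E(a_{k+1})\operatorname{Im}\tau\le\tfrac{25}4E(a_k)^2\quad(k\geq0),\qquad |a_k-\tau|\le5\cdot2^{-k/2}E(a_0)\quad(k\ge1). \tag{17}
$$

*The order of convergence is at least $2$ if $\tau\in\mathbb H$. At a regular real root it is at least $3$ if $\nu=1$, and at least $3/2$ if $\nu=2$.*

*Proof.* For $m=2$ we have $\tilde q=A$, so $R_2=i\kappa Q_a(A-J)$ and $\operatorname{Im}c=\kappa x$. By (7), condition (14) means $|A|\ge4$. The image $w$ of the next iterate therefore solves $J(w)=\tilde A$, where

$$
\tilde A=A\ \text{ if }|A|\ge4,\qquad \tilde A=A+(\sqrt2-1)x\ \text{ otherwise}.
$$

Since $\operatorname{Re}\tilde A>0$, there is exactly one solution in $\mathbb D$, and $\operatorname{Re}w>0$. We use the identities

$$
|J(w)-J(t)|^2=\rho(w)\,\frac{1-|w|^2}{|w|^2}\,|1+wt|^2,\qquad |1+wt|^2=|1-w\bar t|^2+4\operatorname{Re}w\operatorname{Re}t. \tag{18}
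$$

Suppose that $|A|\ge4$, and let $r=|wt|$. Here $x=(1-|w|^2)|w|^{-2}\operatorname{Re}w$, so (8) and (18) give

$$
\rho(w)\le\frac{4\operatorname{Re}w\operatorname{Re}t}{|1+wt|^2}=1-\frac{|1-w\bar t|^2}{|1+wt|^2}\le\frac{4r}{(1+r)^2}. \tag{19}
$$

Since $r+1/r\ge|w|+1/|w|\ge|A|\ge4$, we obtain $\rho(w)\le2/3<1/\sqrt2$.

Suppose next that $|A|<4$. From (8) and $\operatorname{Re}J(t)\ge0$,

$$
|J(w)-J(t)|^2=|A-J(t)|^2+x^2-2(\sqrt2-1)x\operatorname{Re}J(t)\le x^2+4x\operatorname{Re}t. \tag{20}
$$

Assume that $\rho(w)>1/\sqrt2$. Then

$$
|1-w\bar t|^2=(1-|w|^2)\big(\rho(w)|t|^2+1-|t|^2\big)>(1-|w|^2)/\sqrt2.
$$

We also have $(1-|w|^2)/|w|\ge\operatorname{Re}J(w)=\sqrt2\,x$. Hence (18) yields

$$
|J(w)-J(t)|^2>\frac{(1-|w|^2)^2}{2|w|^2}+\frac4{\sqrt2}\operatorname{Re}J(w)\operatorname{Re}t\ge x^2+4x\operatorname{Re}t.
$$

This contradicts (20), and (16) is proved.

The first inequality in (17) is trivial for real $\tau$. For $\tau\in\mathbb H$ and $e=|t|$, it is equivalent by (13) to $\rho(w)\le25e^2/(1-e^2)$. If $e\ge1/6$, the right-hand side is at least $5/7>1/\sqrt2$. If $e<1/6$, then (8) gives $|A|\ge1/e-2>4$, and so $1/|w|\ge|A|-1\ge1/(2e)$. In that case (19) gives $\rho(w)\le8e^2$.

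From $|a-\tau|^2\le E(a)(\operatorname{Im}\tau+|a-\tau|)$ we now get

$$
|a_k-\tau|\le E(a_k)+\sqrt{E(a_k)\operatorname{Im}\tau}\le E(a_k)+\tfrac52E(a_{k-1}). \tag{21}
$$

Together with (16), this gives the second inequality in (17). The first shows that the order is at least $2$ when $\tau\in\mathbb H$.

At a regular real root, $c=v''(\tau)/2+O(|a-\tau|)$, and so $\operatorname{Im}c=O(|a-\tau|)$. The bound of Lemma 2.4 with $m=2$ therefore holds for (15) as well, and the proof of Theorem 3.1(ii) applies. $\square$

### 3.3. Hybrid methods

The uniform rate of the ORI method can be combined with the order of the RI$_m$ method. Fix $m\ge3$, and let $w\in\mathbb D$ be the image of the RI$_m$ point $a^+$.

* If $|w|\le1/6$, the next iterate is $a^+$.
* If $|w|\ge4/5$, it is the point whose image is $|w|w$.
* Otherwise, an ORI step is taken.

**Theorem 3.3.** *For every admissible $v$ and every $a_0\in\mathbb H$, the hybrid method satisfies (16) and assertions* (i) *and* (ii) *of Theorem 3.1. If $\tau\ne\infty$, then $|a_k-\tau|\le13\cdot2^{-k/2}E(a_0)$ for $k\geq1$.*

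*Proof.* Let $r=|w|$. If $r\le1/6$, then (11) gives

$$
\rho(w)\le\frac{16r^2}{(1-r)^2(1-r^2)}<\frac23.
$$

Let $r\ge4/5$. The inequality $\rho(w)\le1$ means that $2\operatorname{Re}(w\bar t)\ge r^2(1+|t|^2)$. Therefore

$$
|rw-t|^2\le r^4-r^3+(1-r^3)|t|^2\le(1-2r^3+r^4)|t|^2,
$$

and $\rho(rw)\le1-2r^3/(1+r+r^2+r^3)<2/3$. Together with Theorem 3.2, this proves (16).

If $e(a)\le1/20$, then $r\le1/15$ by (11), so the RI$_m$ point is accepted and (i) holds. Using (i) when $e(a)\le1/20$ and (16) otherwise, we obtain from (13) that $E(a_{k+1})\operatorname{Im}\tau\le71E(a_k)^2$. The error bound follows as in (21).

Let $\tau$ be a regular real root. Since $E(a_k^+)<E(a_k)\to0$, the proof of Theorem 3.1(ii) gives $|a_k^+-\tau|=O(|a_k-\tau|^{(2m-1)/\nu})$. The function $\log|\omega-\tau|$ is 1-Lipschitz for the hyperbolic metric $|d\omega|/\operatorname{Im}\omega$. The hyperbolic distance from $a_k$ to $a_k^+$ thus tends to infinity, and eventually $r\ge4/5$. The distance from $w$ to $rw$ is at most $\log2$, so $|a_{k+1}-\tau|\le2|a_k^+-\tau|$. This proves (ii). $\square$

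*Remark.* Since $\nu\le3$, the hybrid method with $m=3$ has order at least $5/3$ for every equation (2). Triple roots do occur. An example is $v(\omega)=\omega^3/(1-\omega^2)$, which is (2) with $z=0$, poles $\pm1$ and weights $\zeta_j^2=1/2$.

### 3.4. Lower bounds

Both parts of the next theorem need only equations of the form (2).

**Theorem 3.4.** (i) *Suppose that a rule assigns a point $a'\in\mathbb H$ to the data $a$, $v(a)$, $v'(a)$, and that $E(a')\le\vartheta E(a)$ for all equations (2) with $n\le2$ and all $a\ne\tau$. Then $\vartheta\ge1/\sqrt2$.*

(ii) *Suppose that a deterministic method is given $z$, and otherwise learns about (2) only by evaluating $v,v',\dots,v^{(m-1)}$ at $K$ adaptively chosen points of $\mathbb H$. Then its result differs from $\tau$ by at least $4^{-2mK-2}$ for some equation (2) with $z$ real, $d_j\in[0,1]$ and $\sum\zeta_j^2\le1$.*

*Proof.* For real $\tau$ and a compactly supported probability measure $\mu$,

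$$
(\omega-\tau)^2\int\frac{d\mu(s)}{s-\omega}=z-\omega+\int\frac{(s-\tau)^2\,d\mu(s)}{s-\omega},\qquad z=2\tau-\int s\,d\mu(s). \tag{22}
$$

This function is admissible with root $\tau$.

(i) Take $a=i$, $u=(\omega-i)/(\omega+i)$ and $t=e^{i\psi}$ with $0<\psi<\pi/4$. Let $\tau\in\mathbb R$ correspond to $t$. The function $V=(t-u)(1-\bar tu)P$ equals $1-\sqrt2u+O(u^2)$ if

$$
P(0)=\bar t,\qquad P'(0)=\bar t\,(2\bar t-\sqrt2).
$$

For these values, $|P'(0)|^2=6-4\sqrt2\cos\psi<4\cos^2\psi$. There is thus an automorphism $h$ of $\mathbb D$ with $h(0)=P'(0)/(2\cos\psi)$ and $h(1)=-\bar t/t$. The function

$$
P(u)=\frac{\bar t+tu\,h(u)}{1-u\,h(u)}
$$

has the prescribed data. It has positive real part in $\mathbb D$, is imaginary on the circle, and vanishes at $u=1$.

As a function of $\omega$, $iP$ is therefore a positive multiple of $\int d\mu(s)/(s-\omega)$ for a probability measure $\mu$ with two atoms. Define $v$ by (22). It has the form (2) with $n\leq2$, and it is a positive multiple of $-i(\omega+i)^2V(u)$. Hence $v(i)$ is imaginary and $v'(i)$ is real.

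The mirror image $-\overline{v(-\bar\omega)}$ also has the form (2), with the same value and derivative at $i$, and its root corresponds to $\bar t$. The rule returns the same point for both equations. If $w$ is its image, then (5) gives

$$
\vartheta\ge\frac{|w-t|^2+|w-\bar t|^2}{2(1-|w|^2)}\ge\frac{1+|w|^2-2|w|\cos\psi}{1-|w|^2}\ge\sin\psi,
$$

where the last step is the Cauchy–Schwarz inequality. Now let $\psi\uparrow\pi/4$.

(ii) Let $\tau\in(0,1)$, and let $b$ be a measurable function on $[0,1]$ with values in $[\frac12,\frac32]$ to the left of $\tau$ and in $[-\frac32,-\frac12]$ to its right. Put

$$
v(\omega)=(1-\omega)\exp\int_0^1\frac{b(s)-\frac12}{s-\omega}\,ds.
$$

Then

$$
\frac{v(\omega)}{(\omega-\tau)^2}=\frac1{1-\omega}\exp\int_0^1\frac{\beta(s)}{s-\omega}\,ds,\qquad \beta=b-\tfrac12+2\cdot\mathbf 1_{(\tau,1]}\in[0,1].
$$

This function has argument in $[0,\pi]$ on $\mathbb H$, is real and analytic on $\mathbb R\setminus[0,1]$, and behaves like $-1/\omega$ at infinity. So $v$ has the form (22), with $\mu$ supported in $[0,1]$ and $z=\frac12+\int b$. Everything the method learns is determined by $L=2mK+1$ real linear functionals of $b$, each an integral against an integrable function.

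We answer these functionals one at a time. After $l$ answers we maintain an interval $I_l$ of length $4^{-l}$, with $I_0=[0,1]$, that has the following property. Every measurable $b$ on $I_l$ with $|b|\le\frac32$ has an extension to $[0,1]$ that agrees with the answers, with values in $[\frac12,\frac32]$ to the left of $I_l$ and in $[-\frac32,-\frac12]$ to its right. Outside $I_l$, this extension depends affinely on finitely many integrals of $b$.

On these extensions the next functional equals a constant plus $\int_{I_l}bg$, for some integrable $g$. Let $I_{l+1}$ be a quarter of $I_l$ on which $\int|g|$ is smallest. On the rest of $I_l$ put

$$
b=\pm1-\eta\operatorname{sign}g,\qquad \eta=\int_{I_{l+1}}bg\Big/\int_{I_l\setminus I_{l+1}}|g|,
$$

with $+1$ to the left of $I_{l+1}$ and $-1$ to its right, and with $\eta=0$ if $g=0$. Then $|\eta|\le\frac12$, and the value of the functional does not depend on $b|_{I_{l+1}}$. We give this value as the answer, which preserves the property.

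At the end, every $\tau$ in the interior of $I_L$ is consistent with all the answers. One such $\tau$ lies at distance at least $4^{-L-1}$ from the result. By Carathéodory's theorem on convex hulls, the corresponding $\mu$ can be replaced by a finitely supported probability measure on $[0,1]$ with the same first two moments and the same data at the $K$ points. Then (22) is the required equation. $\square$

*Remark.* We have not determined the best factor for a single step when $m\ge3$, nor the best geometric rate for methods with memory.

## 4. The complex secular equation

We now return to (2), and allow the sum to be an integral:

$$
\omega=\varphi_z(\omega)=z+\int\frac{d\mu(s)}{s-\omega},\qquad \operatorname{Im}z\ge0. \tag{23}
$$

Here $\mu$ is any nonzero finite positive measure on $\mathbb R$. Let $\tau(z)$ be the Denjoy–Wolff point of $\varphi_z$.

**Theorem 4.1.** *For $\operatorname{Im}z>0$, the point $\tau(z)$ is the solution of (23) in $\mathbb H$, and for real $z$ it is the limit of these solutions. If $\sigma>0$ and $\mu(\mathbb R)\le\sigma^2$, then the ORI method with $a_0=z+i\sigma$ satisfies*

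$$
|a_k-\tau(z)|\le10\,\sigma\,2^{-k/2}
$$

*for all $k\geq0$ and all $z$ with $\operatorname{Im}z\geq0$.*

*Proof.* Let $\operatorname{Im}z>0$. Inequality (4) excludes $\tau=\infty$, since $\varphi_z(iy)\to z$ as $y\to\infty$. It also excludes real $\tau$, since then $E_\tau(\tau+iy)=y$ while $E_\tau\circ\varphi_z\ge\operatorname{Im}z$. Thus $\tau\in\mathbb H$ solves (23). Taking imaginary parts gives $\int|s-\tau|^{-2}d\mu(s)<1$. From (23) and the Cauchy–Schwarz inequality,

$$
|\tau-z|\le\sigma,\qquad\operatorname{Im}(\tau-z)\ge0. \tag{24}
$$

If $z$ is real and $z_l\to z$ from $\mathbb H$, then the points $\tau(z_l)$ are bounded. Each of their limit points satisfies (4) for $\varphi_z$, and therefore equals $\tau(z)$. (This continuity of the Denjoy–Wolff point goes back to [9].) Hence (24) also holds for real $z$.

It follows from (24) that $|a_0-\tau|^2\le2\sigma^2$, and so $E(a_0)\le2\sigma$. The bound now follows from (17). $\square$

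For (2) and $0<\varepsilon<1$, an error of at most $\varepsilon\sigma$ is therefore reached within $\lceil2\log_2(10/\varepsilon)\rceil$ steps, each costing $O(n)$ operations and one complex square root. By Theorem 3.4(ii), as $\varepsilon\to0$ this number of evaluations is optimal up to a constant factor among deterministic methods that must work for all $n$. We close with three applications.

**(1) Deformed Wigner matrices.** Let $\mu=\sigma^2\mu_0$, where $\mu_0$ is a probability measure. Then $(\tau(z)-z)/\sigma^2$ is the Stieltjes transform of the free convolution of $\mu_0$ with the semicircle law of variance $\sigma^2$ ([4, 17]). The density of this convolution at a real point $z$ is $\operatorname{Im}\tau(z)/(\pi\sigma^2)$. Thus $\operatorname{Im}a_k/(\pi\sigma^2)$ approximates the density with error at most

$$
\frac{10}{\pi\sigma}\,2^{-k/2},
$$

uniformly over the whole real line and over all $\mu_0$. No knowledge of the support is needed, and its edges and cusps require no special treatment.

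**(2) Sample covariance matrices.** Let $H\ne\delta_0$ be a population spectral distribution with finite second moment, and let $\gamma>0$ be the aspect ratio. The Marchenko–Pastur equation ([7, 14]) is

$$
z=-\frac1g+\gamma\int\frac{s\,dH(s)}{1+sg}.
$$

With $\omega=-1/g$ it becomes (23), where $z$ is replaced by $z-\gamma\int s\,dH$ and $d\mu=\gamma s^2dH$. Theorem 4.1 therefore bounds the error in $-1/g$, both on and off the real axis.

**(3) Free additive convolution.** For probability measures $\mu_1,\mu_2$, let $F_j(\omega)=\big(\int d\mu_j(s)/(\omega-s)\big)^{-1}$ and $h_j(\omega)=F_j(\omega)-\omega$. For $z\in\mathbb H$, the corresponding transform of $\mu_1\boxplus\mu_2$ is $F_1(\tau)$, where $\tau$ is the fixed point in $\mathbb H$ of

$$
\varphi(\omega)=z+h_2\big(z+h_1(\omega)\big)
$$

(see [2]). By Theorem 3.2, the ORI method converges to $\tau$ from any starting point in $\mathbb H$, at least quadratically. The factor in (16) is the same for all measures and for every $\operatorname{Im}z>0$.
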